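# The Budgeted Minimum Cost Flow Problem on Graphs of Bounded Treewidth: Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the budgeted minimum cost flow problem (BMCF(K)), up to $K$ arcs may be upgraded to a lower cost. We study uncapacitated networks with one source and non-negative costs. For treewidth $w$ and total demand $D$, Büsing, Kirchner, Koster and Thome gave a pseudo-polynomial algorithm with $D^{O(w^2)}$ labels per bag.

We give a fully polynomial approximation scheme for every fixed $w$. It never exceeds the budget, allows arbitrary upgrading prices, and uses $n\,(w\Lambda/\varepsilon)^{O(w)}$ arithmetic operations, where $\Lambda\le n$ is at most logarithmic in the data. Approximation is necessary unless $\mathcal P=\mathcal{NP}$: with unit prices, the problem is $\mathcal{NP}$-hard on planar acyclic digraphs of treewidth three. We also lower the exact bound to $D^{O(w)}$ and give a strongly polynomial algorithm for two-terminal series-parallel digraphs. Under the Exponential Time Hypothesis, none of the exponents of $D$, $\Lambda$ and $1/\varepsilon$ can be reduced to $o(w)$.

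**Keywords:** Minimum cost flow, arc upgrading, treewidth, approximation scheme, complexity

## 1 Introduction

**Motivation** An operator serves customers from one depot and can afford to speed up $K$ road sections. Once the upgrades are chosen, every customer is served along a shortest path. The value of an upgrade is the saving per unit times the flow that the arc attracts, and this flow depends on all other upgrades.

The resulting BMCF(K) problem cannot be approximated on general networks, so it is natural to consider networks of small treewidth. The known algorithm for them enumerates flow values. Its running time is therefore exponential in the encoding length of the demands. We ask how much of this dependence is necessary.

**Related Work** Büsing et al. [2015] introduce the BMCF(K) problem. For one source and no capacities, they prove strong $\mathcal{NP}$-hardness and inapproximability on acyclic digraphs. They solve arborescences, tree-like graphs and instances with a constant number of sinks in polynomial time. Their most general algorithm (Theorems 22 and 23) handles treewidth $w$ with $D^{O(w^2)}K$ labels per bag. Their algorithm for series-parallel digraphs (Theorems 13 and 14) is also pseudo-polynomial. They do not decide whether either case is $\mathcal{NP}$-hard or admits an approximation scheme, and we know of no later work that does.

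Maya Duque et al. [2013] allow arbitrary upgrading prices. That problem contains the knapsack problem already on stars, but this source of hardness disappears with unit prices. Demgensky et al. [2002] approximate a capacitated upgrading problem with a single sink on series-parallel graphs. If prices are added to the objective instead of being budgeted, one obtains buy-at-bulk network design, which has a polylogarithmic approximation on planar digraphs [Chekuri and Jain, 2026].

Our algorithms build on established techniques. Marathe et al. [1998] store distances between boundary vertices to solve bicriteria tree problems on graphs of bounded treewidth. Trimming the states of a dynamic program is classical [Woeginger, 2000]. Lampis [2014] controls rounding errors with the decompositions of logarithmic height of Bodlaender and Hagerup [1998]. An exponent linear in the treewidth is known for a related capacitated facility location problem (see Tsidulko [2026, Proposition 3]). Finally, encoding PARTITION by a square, as we do in Theorem 3, is familiar from half-product minimization [Badics and Boros, 1998].

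**Contribution** Let $n$ be the number of vertices, $C$ the largest cost, and $\Lambda=\min\{n,\log_2(2nCD)\}$. For uncapacitated single-source instances with non-negative integer costs, we prove the following.

1. On treewidth $w$, a $(1+\varepsilon)$-approximate solution within the budget can be found with $n\,(w\Lambda/\varepsilon)^{O(w)}$ arithmetic operations, even for arbitrary upgrading prices (Theorems 15 and 16). This is our main result. For fixed $w$ it is a fully polynomial approximation scheme (FPTAS), and the number of operations is bounded independently of the numerical data.
2. With unit prices, the problem is $\mathcal{NP}$-hard on planar acyclic digraphs of treewidth three (Theorem 3). So the algorithm of Büsing et al. cannot be made polynomial unless $\mathcal P=\mathcal{NP}$.
3. With unit prices, an exact solution can be found in time $(2D+1)^{O(w)}n^3$ (Theorem 10), and in strongly polynomial time on two-terminal series-parallel digraphs (Theorem 7).
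4. Under the Exponential Time Hypothesis (ETH), the exponents of $D$, $1/\varepsilon$ and $\Lambda$ cannot be reduced to $o(w)$ (Theorems 4 and 5).
5. Unless $\mathcal P=\mathcal{NP}$, a minor-closed graph class admits an FPTAS if and only if it has bounded treewidth. All other minor-closed classes admit no approximation at all (Corollary 18).

We do not settle the exact complexity on general digraphs of treewidth two.

**Outline** Section 2 defines the problem and contains the lower bounds. Section 3 gives the exact algorithms and Section 4 the approximation scheme. Section 5 states what remains open.

## 2 Problem Definition and Complexity

### 2.1 Problem Definition

**Definition 1 (The BMCF(K) Problem).** *An instance consists of a simple digraph $G=(V,A)$, a source $s$, integer demands $d(v)\ge0$ for $v\ne s$, integer costs $0\le\underline c(a)\le\bar c(a)$ for $a\in A$, and a budget $K$. A solution is a set $U\subseteq A$ of upgraded arcs with $|U|\le K$, together with a flow from $s$ that meets all demands. One unit of flow costs $\underline c(a)$ on $a\in U$ and $\bar c(a)$ on $a\notin U$. The total cost is to be minimized.*

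*In the priced version, every arc has an integer price $p(a)\ge0$, and the budget constraint is $p(U)\le K$.*

Prices are 1 unless stated otherwise, and antiparallel arcs are allowed. We write $n=|V|\ge2$, $m=|A|$ and $D=\sum_v d(v)\ge1$. Let $C\ge1$ bound all costs, and let OPT be the optimal value. We assume that every vertex is reachable from $s$, and that $K\le m$ if prices are 1.

Treewidth, planarity and minors refer to the underlying undirected graph. Throughout, $w\ge2$ is an upper bound on the treewidth, so $m=O(wn)$. Running times count arithmetic operations and comparisons on numbers of polynomial length.

Let $\operatorname{dist}_U(v)$ be the distance from $s$ to $v$ after upgrading $U$. A *tree solution* is a spanning arborescence $F$ rooted at $s$ together with a set $U\subseteq F$. Its flow serves every vertex along $F$. The following observation is a form of Lemma 6 of Büsing et al. [2015].

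**Lemma 2.** *For fixed $U$, the cheapest flow costs $c(U)=\sum_{v\neq s} d(v)\operatorname{dist}_U(v)$. Some tree solution is optimal, also in the priced version.*

*Proof.* Decomposing a flow into paths and cycles shows that it costs at least $c(U)$. A shortest path arborescence attains this value, and upgrades outside it can be dropped. □

### 2.2 Complexity

Our reductions use two kinds of arcs. A *fixed* arc has equal upper and lower cost. A *switch* has upper cost $M$, which is specified in each proof, and lower cost 0 unless stated otherwise. A switch is *open* if it is upgraded and *closed* otherwise. Unspecified demands are zero.

Demands are integers. Hence $c(U)<M$ holds if and only if the demands can be met at cost less than $M$ without using closed switches. We may therefore treat closed switches as deleted.

**Theorem 3.** *The decision version of the BMCF(K) problem is $\mathcal{NP}$-complete on planar acyclic digraphs of pathwidth, and hence treewidth, at most three.*

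*Proof.* The set $U$ is a certificate. For hardness we reduce from PARTITION [Garey and Johnson, 1979]: given positive integers $a_1,\dots,a_r$ with sum $2B$, does some subset have sum $B$?

Take vertices $p_0=s$ and $p_i,q_i,t_i$ for $1\le i\le r$. For each $i$, add

- the switch $(p_{i-1},p_i)$ with lower cost 0;
- the switch $(p_{i-1},q_i)$ with lower cost $a_i$;
- the fixed arcs $(q_i,p_i)$, $(q_i,t_i)$ and $(s,t_i)$, with costs $a_i$, $0$ and $4B$, respectively.

Set $d(t_i)=a_i$, $d(p_r)=B$, $K=r$ and $M=7B^2+1$.

The digraph is acyclic. Without the arcs $(s,t_i)$ it is a chain of triangles with pendant vertices, and hence outerplanar. Joining $s$ to other vertices of the outer face preserves planarity. The bags $\{s,p_{i-1},q_i,t_i\}$ and $\{s,p_{i-1},q_i,p_i\}$, for $i=1,\dots,r$, form a path decomposition of width at most three.

To reach $p_r$, a switch must be open in each of the $r$ triangles. As $K=r$, exactly one is open in each. Put $x_i=1$ if it is $(p_{i-1},q_i)$, and $x_i=0$ otherwise. Let $S_i=\sum_{j\le i}a_jx_j$ and $S=S_r$.

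The distance of $p_i$ is $2S_i$. The distance of $t_i$ is $4B$ if $x_i=0$, and $2S_{i-1}+a_i\le4B$ if $x_i=1$. Since $x_ia_i(2S_{i-1}+a_i)=S_i^2-S_{i-1}^2$, the total cost is

$$
2BS+\sum_{i=1}^r x_ia_i(2S_{i-1}+a_i)+4B(2B-S)=7B^2+(S-B)^2 .
$$

Thus $\mathrm{OPT}\le7B^2$ if and only if some subset has sum $B$. □

The next two reductions start from MULTICOLORED CLIQUE. The input is a graph with $k\ge2$ vertex classes, each identified with $\{1,\dots,N\}$, and edge sets $E_{pq}$ between the classes $p<q$. We assume that all $E_{pq}$ are non-empty and denote their union by $E$. The end of an edge $e$ in class $p$ is $e_p$. The question is whether some clique meets all classes.

Under the ETH, this cannot be decided in time $f(k)N^{o(k)}$ for any computable $f$ [Chen et al., 2006; Cygan et al., 2015, Chapter 14]. Below, $f$ always denotes a computable function.

**Theorem 4.** *Under the ETH, the BMCF(K) problem cannot be solved in time $f(w)n^{o(w)}$, even on acyclic digraphs with demands in $\{0,1\}$ and costs at most $2n^2$. In particular, there is no exact algorithm with running time $f(w)D^{o(w)}n^{O(1)}$, and no approximation scheme with running time $f(w)\Lambda^{O(w)}(1/\varepsilon)^{o(w)}n^{O(1)}$.*

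*Proof.* Create the source $s$ and the following vertices:

- for each class $p$, a hub $u_p$, a guard $g_p$, and vertices $x_{p,1},\dots,x_{p,N}$;
- for each pair $p<q$, a guard $g_{pq}$;
- for each edge $e$, a vertex $y_e$;
- for each edge $e$ and each of its two classes $p$, a set of $2e_p$ sinks, each entered by fixed arcs of cost 0 from $y_e$ and from $u_p$.

Let $n_p$ be the number of sinks adjacent to $u_p$. Add the switches $(s,x_{p,i})$ and $(s,y_e)$, and the following fixed arcs:

- $(x_{p,i},u_p)$ with cost $i$;
- $(x_{p,i},g_p)$ with cost $(k-1)i^2+(N-i)n_p$;
- $(y_e,g_{pq})$ with cost $e_p^2+e_q^2$, for $e\in E_{pq}$.

All guards and sinks have demand 1. Set $K=k+\binom k2$, $\Phi=N\sum_p n_p$ and $M=\Phi+1$.

The digraph is acyclic and has $n=O(k^2N^3)$ vertices. Since $kN\le n$ and $\sum_pn_p<n$, we have $\Phi<n^2$, and all costs are at most $2n^2$. Deleting $s$ and the hubs leaves a forest, so the treewidth is at most $k+2$.

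The $K$ guards are reached through pairwise disjoint sets of switches, so exactly one switch is open in each set. This selects a vertex $i_p$ in every class and an edge $e^{pq}=e^{qp}$ for every pair of classes. Sinks of selected edges have distance 0. All other sinks adjacent to $u_p$ have distance $i_p$. The total cost is therefore

$$
\begin{aligned}
&\sum_p\Big[(k-1)i_p^2+(N-i_p)n_p+i_p\Big(n_p-\sum_{q\ne p}2e^{pq}_p\Big)+\sum_{q\ne p}(e^{pq}_p)^2\Big]\\
&\qquad=\Phi+\sum_p\sum_{q\ne p}(i_p-e^{pq}_p)^2 .
\end{aligned}
$$

Hence $\mathrm{OPT}\le\Phi$ if and only if there is a multicolored clique.

For the last two claims, note that $D\le n$, and that an approximation with $\varepsilon=n^{-2}$ decides whether $\mathrm{OPT}\le\Phi$. Moreover, $\Lambda=O(\log n)$, so $\Lambda^{O(w)}\le w^{O(w)}n$. □

With large numbers, even a very coarse approximation needs an exponent linear in $w$. The proof uses the common device of representing a choice $i$ by the pair $(i,N-i)$.

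**Theorem 5.** *Under the ETH, no algorithm approximates the BMCF(K) problem within the factor $2^n$ in time $f(w)n^{o(w)}$, even on acyclic digraphs whose numbers have $O(n^2)$ bits. In particular, there is no approximation scheme with running time $f(w,\varepsilon)\Lambda^{o(w)}n^{O(1)}$.*

*Proof.* Let $W=|E|+1$. Let $\Gamma=2k^22^n+1$, where $n$ is the number of vertices of the digraph constructed below. This number does not depend on $\Gamma$.

For each class $p$, create hubs $u_p$ and $u'_p$, with $d(u_p)=1$. For each $i\in\{1,\dots,N\}$, add a path of $W$ switches from $s$ to a new vertex $x_{p,i}$. Add fixed arcs $(x_{p,i},u_p)$ with cost $\Gamma^i$ and $(x_{p,i},u'_p)$ with cost $\Gamma^{N-i}$.

For each edge $e$, create a vertex $y_e$ and a switch $(s,y_e)$. For each of its two classes $p$, add

- a sink of demand $\Gamma^{N-e_p}$, entered by fixed arcs of cost 0 from $y_e$ and $u_p$;
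- a sink of demand $\Gamma^{e_p}$, entered by fixed arcs of cost 0 from $y_e$ and $u'_p$.

Set $K=kW+|E|-\binom k2$ and $M=\Gamma^{N+1}$. The digraph is acyclic and has size polynomial in $kN$. Deleting $s$ and the hubs leaves a forest, so the treewidth is at most $2k+2$.

Suppose that there is a multicolored clique. Open the paths of its vertices, and open $(s,y_e)$ for every edge $e$ outside it. The cost is at most $\big(k+4\binom k2\big)\Gamma^N\le2k^2\Gamma^N<M/2^n$.

Conversely, suppose that $c(U)<M$. To reach $u_p$, some path of class $p$ must be fully open. Since $K<(k+1)W$, each class has exactly one such path, say the one to $x_{p,i_p}$. At most $|E|-\binom k2$ upgrades remain, so $(s,y_e)$ is closed for at least $\binom k2$ edges $e$.

Take such an edge $e$ and one of its classes $p$. The two corresponding sinks contribute $\Gamma^{N+i_p-e_p}$ and $\Gamma^{N+e_p-i_p}$. Both contributions are less than $M$, so $e_p=i_p$. Hence the selected vertices span $\binom k2$ edges and form a clique.

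A $2^n$-approximation thus decides the instance. The last claim follows from $\Lambda\le n$. □

Finally, we show that the assumptions of our approximation scheme cannot be dropped. The first part modifies the 3-SAT reduction of Büsing et al. [2015] to make it planar.

**Theorem 6.** *With costs in $\{0,1\}$, it is $\mathcal{NP}$-complete to decide whether $\mathrm{OPT}=0$ in each of the following settings:*

1. *planar acyclic digraphs with demands in $\{0,1\}$;*
2. *treewidth two, if two sources with prescribed supplies are allowed;*
3. *treewidth two with one source, if capacities are allowed.*

*Proof.* Membership in $\mathcal{NP}$ is clear. Let $M=1$.

For (1) we use planar monotone 3-SAT, which is $\mathcal{NP}$-complete [de Berg and Khosravi, 2012]. The formula comes with a planar drawing in which the variables $x_1,\dots,x_r$ lie on a line. Every clause is either entirely positive and drawn above the line, or entirely negative and drawn below it.

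Place vertices $p_0=s,p_1,\dots,p_r$ on the line, with $x_i$ between $p_{i-1}$ and $p_i$. Split $x_i$ into a vertex $\ell_i$ just above the line and a vertex $\bar\ell_i$ just below it. Add switches from $p_{i-1}$ to both. Add fixed arcs of cost 0 from each of them to $p_i$ and to the clauses containing the corresponding literal. This digraph is planar and acyclic.

Give demand 1 to $p_r$ and to the clauses, and let $K=r$. Reaching $p_r$ forces exactly one open switch per variable. A clause is then reachable if and only if the corresponding assignment satisfies it.

For (2), take a PARTITION instance as in Theorem 3. Create two sources of supply $B$, and sinks with demands $a_1,\dots,a_r$. Join each source to each sink by a switch, and let $K=r$. At cost 0, every sink has exactly one open incoming switch. This is feasible if and only if the numbers can be split evenly. The underlying graph is the complete bipartite graph with sides of sizes 2 and $r$.

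For (3), feed the two sources from a new source by fixed arcs of cost 0 and capacity $B$. The sides now have sizes 2 and $r+1$, so the treewidth is still at most two. □

## 3 Exactly Solvable Cases

### 3.1 The BMCF(K) on Series-Parallel Digraphs

A *two-terminal series-parallel digraph* is a single arc, or a series or parallel composition of two such digraphs. Its decomposition tree can be computed in linear time [Valdes et al., 1979].

We use the recurrences of Büsing et al. [2015]. The new observation is that they need to be evaluated at only $m$ flow values per node.

**Theorem 7.** *On two-terminal series-parallel digraphs, the BMCF(K) problem can be solved in time $O(m^2(K+1)^2)$.*

*Proof.* By induction on the decomposition, the vertices reachable from $s$ induce a series-parallel digraph with first terminal $s$. So we may assume that $G$ has terminals $s$ and $t$.

Let $H$ be a digraph in the decomposition tree, and let $h_H$ be the total demand of its non-terminal vertices. Consider flows in $H$ that start at its first terminal, meet these demands, and deliver $x$ further units to its second terminal. Let $c_H(k,x)$ be the least cost of such a flow with at most $k$ upgrades. Then $\mathrm{OPT}=c_G(K,d(t))$.

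For a single arc $a$, the value is $x\bar c(a)$ if $k=0$, and $x\underline c(a)$ otherwise. If $H$ consists of $H_1$ followed by $H_2$, joined at the vertex $z$, then

$$
c_H(k,x)=\min_{k_1+k_2=k}\big\{c_{H_1}(k_1,x+h_{H_2}+d(z))+c_{H_2}(k_2,x)\big\}.
$$

In a parallel composition, all $x$ units can follow one shortest path. Hence

$$
c_H(k,x)=\min_{k_1+k_2=k}\ \min\big\{c_{H_1}(k_1,x)+c_{H_2}(k_2,0),\ c_{H_1}(k_1,0)+c_{H_2}(k_2,x)\big\}.
$$

We compute, from the root downwards, the set $X_H$ of arguments $x$ that these recurrences request. At the root it is $\{d(t)\}$. A series composition passes $X_H$ to one child and a translate of $X_H$ to the other. A parallel composition passes $X_H\cup\{0\}$ to both. The tree has height at most $m-1$, so $|X_H|\le m$ everywhere.

There are thus $O(m^2(K+1))$ entries. With the sets kept sorted and linked to those of the children, each entry takes time $O(K+1)$. Backtracking yields a solution. □

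### 3.2 Graphs with Bounded Treewidth

Both remaining algorithms work on a recursive partition of the arc set.

**Definition 8.** *For $H\subseteq A$, let $V(H)$ be the set of ends of arcs in $H$. The boundary $\partial H$ consists of the vertices of $V(H)$ that equal $s$ or are incident with an arc outside $H$. The interior is $I(H)=V(H)\setminus\partial H$.*

*A hierarchy is a rooted binary tree of arc sets, called pieces. Its root is $A$, its leaves are single arcs, and every other piece is the disjoint union of its two children.*

The next lemma is a variant of the balancing theorem of Bodlaender and Hagerup [1998]. We include its short proof.

**Lemma 9.** *A hierarchy of height $O(\log n)$ in which every boundary has at most $8w+9$ vertices can be computed in time $2^{O(w)}n\log n$.*

*Proof.* The algorithm of Korhonen [2021] finds a tree decomposition of width at most $2w+1$ in time $2^{O(w)}n$. By duplicating bags, we may assume that its tree has maximum degree three and $O(n+m)$ nodes. We may also assume that every arc is assigned to a node of its own whose bag contains both ends of the arc.

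An *exit* of a subtree is a tree edge with exactly one end in it. We split subtrees recursively until they are single nodes, always keeping at most four exits.

- If there are at most three exits, delete an edge that leaves at most $3/4$ of the nodes on either side. Such an edge exists in every tree with at least two nodes and maximum degree three. Both parts have at most four exits.
- If there are four exits, delete an edge that separates two of them from the other two. Such an edge exists because the maximum degree is three. Both parts have three exits.

Any two consecutive steps shrink the size by a factor of at least $4/3$, so the depth is $O(\log n)$. The arcs assigned to a subtree form a piece. Empty and repeated pieces are suppressed.

A boundary vertex other than $s$ occurs in bags inside and outside the subtree. It therefore occurs in the bags at both ends of some exit. Hence a boundary has at most $4(2w+2)+1$ vertices. The boundaries can be computed from the leaves upwards by counting incident arcs. □

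For an exact algorithm, it suffices to record one net flow per boundary vertex, rather than one flow per arc of a bag.

**Theorem 10.** *The BMCF(K) problem can be solved in time $(2D+1)^{O(w)}n^3$. This remains true with integer capacities and several sources with integer supplies.*

*Proof.* Let $b(v)$ be the prescribed net outflow at $v$. If there are several sources, let $s$ be any one of them. A feasible instance has an optimal flow that is integral and acyclic. At most $D$ units of this flow enter or leave any vertex. Its restriction to any piece thus has net outflow in $[-D,D]$ at every vertex.

For each piece $H$, each $k\le K$ and each $\beta\in\{-D,\dots,D\}^{\partial H}$, we keep the cheapest partial flow found on $H$ with the following properties. It respects the capacities and uses $k$ upgrades. Its net outflow is $b$ on $I(H)$ and $\beta$ on $\partial H$.

At a leaf, we try all flow values up to $D$, with and without an upgrade. At any other piece, we try all pairs of entries of the children, adding their costs, upgrade counts and net outflows. A pair is accepted if the count and the net outflows stay in range, and every vertex that becomes interior has net outflow $b(v)$.

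Every entry describes an actual partial flow. By induction, the entry indexed by the restriction of the optimal solution costs no more than that restriction. So the best root entry with $\beta(s)=b(s)$ is optimal.

Each of the $O(m)$ pieces takes time $(2D+1)^{O(w)}(K+1)^2$, and $K\le m=O(wn)$. □

## 4 An Approximation Scheme

In this section we consider the priced version, with one source and no capacities.

The net outflows of Theorem 10 are differences, so rounding them gives no relative error guarantee. We instead describe a partial arborescence by path lengths and served demands. These quantities combine through additions and multiplications of non-negative numbers only.

### 4.1 Partial Solutions and Labels

A *branching* is an acyclic digraph in which every vertex has in-degree at most one.

**Definition 11.** *A partial solution of a piece $H$ is a pair $P=(F,U)$ with $U\subseteq F\subseteq H$, such that $F$ is a branching and every vertex of $I(H)$ has in-degree one in $F$. Its price is $p(U)$.*

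*If $v\in V(H)$ has an incoming arc in $F$, walk backwards from $v$ to the first boundary vertex other than $v$. This vertex is the anchor $\alpha(v)$. Let $\ell(v)$ be the length of the path from $\alpha(v)$ to $v$ under the upgrades $U$. If $v$ has no incoming arc, put $\alpha(v)=\bot$ and $\ell(v)=0$. For $x\in\partial H$, define*

$$
h(x)=\sum_{v\in I(H):\ \alpha(v)=x}d(v),\qquad\text{and let}\qquad \gamma=\sum_{v\in I(H)}d(v)\ell(v).
$$

*The type of $P$ is the restriction of $\alpha$ to $\partial H$. Its coordinates are $\gamma$ and the numbers $\ell(x),h(x)$ for $x\in\partial H$. The type, the coordinates and the price form its label.*

The backward walk is well defined, because $F$ is acyclic and every interior vertex has an incoming arc. Since $\partial A=\{s\}$, the partial solutions of $A$ are exactly the tree solutions, and $\gamma$ is their cost.

Let $H$ have children $H_1,H_2$, and put $Y=\partial H_1\cup\partial H_2$. Definition 8 gives

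$$
V(H_1)\cap V(H_2)\subseteq Y,\qquad \partial H\subseteq Y,\qquad I(H)=I(H_1)\,\dot\cup\,I(H_2)\,\dot\cup\,(Y\setminus\partial H). \tag{1}
$$

All arcs incident with a vertex of $I(H_i)$ belong to $H_i$. Hence a partial solution of $H$ restricts to partial solutions of both children.

Conversely, let $P_i=(F_i,U_i)$ be a partial solution of $H_i$ for $i=1,2$, and mark its data by the index $i$. The *skeleton* $Q$ is the multidigraph on $Y$ that has an arc $(\alpha_i(y),y)$ of length $\ell_i(y)$ for each $i$ and each $y\in\partial H_i$ with $\alpha_i(y)\ne\bot$. Apart from its lengths, $Q$ depends only on the two types.

**Lemma 12.** *The union $P_1\cup P_2$ is a partial solution of $H$ if and only if $Q$ is a branching in which every vertex of $Y\setminus\partial H$ has in-degree one. In that case its label is obtained as follows.*

*For $y\in Y$ with an incoming arc, $\alpha(y)$ is the first vertex of $\partial H$ other than $y$ on the backward walk in $Q$, and $\ell(y)$ is the length of this walk. For $y\in Y$, put*

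$$
(r(y),\lambda(y),g(y))=
\begin{cases}
(y,\ 0,\ h_1(y)+h_2(y)) & \text{if } y\in\partial H,\\
(\alpha(y),\ \ell(y),\ h_1(y)+h_2(y)+d(y)) & \text{otherwise,}
\end{cases}
$$

*where $h_i(y)=0$ for $y\notin\partial H_i$. Then the prices add, and*

$$
h(x)=\sum_{y\in Y:\ r(y)=x}g(y),\qquad \gamma=\gamma_1+\gamma_2+\sum_{y\in Y}\lambda(y)g(y). \tag{2}
$$

*Proof.* A vertex of $Y$ has the same in-degree in $Q$ as in $F=F_1\cup F_2$. Vertices of $I(H_1)\cup I(H_2)$ have in-degree one in $F$. So by (1), the conditions on in-degrees agree.

Assume that these conditions hold. A backward walk in $F$ from a vertex of $Y$ then visits the vertices of $Y$ in the same order as the backward walk in $Q$, and with the same lengths between them.

A cycle in $F$ uses arcs of both $F_1$ and $F_2$, so it meets $Y$ and yields a cycle in $Q$. Conversely, a cycle in $Q$ expands to a closed walk in $F$. This proves the criterion and the description of $\alpha$ and $\ell$ on $Y$.

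A vertex $v\in I(H_i)$ with $\alpha_i(v)=y$ has $\alpha(v)=r(y)$ and $\ell(v)=\ell_i(v)+\lambda(y)$. Summing over the three parts of $I(H)$ in (1) gives (2). □

The cost $\gamma$ contains products of lengths and demands. We therefore allow it the square of the error allowed for the other coordinates.

**Definition 13.** *Let $\rho\ge1$. A partial solution $P'$ is said to $\rho$-cover a partial solution $P$ of the same piece if it has the same type, its price is no larger, and*

$$
\ell'(x)\le\rho\,\ell(x),\quad h'(x)\le\rho\,h(x)\quad\text{for all }x\in\partial H,\qquad \gamma'\le\rho^2\gamma .
$$

If $P''$ $\rho'$-covers $P'$ and $P'$ $\rho$-covers $P$, then $P''$ $\rho\rho'$-covers $P$. The key property is that taking unions does not increase the error.

**Lemma 14.** *Suppose that $P_1\cup P_2$ is a partial solution of $H$ and that $P_i'$ $\rho$-covers $P_i$ for $i=1,2$. Then $P_1'\cup P_2'$ is a partial solution of $H$, and it $\rho$-covers $P_1\cup P_2$.*

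*Proof.* The two skeletons have the same arcs. By Lemma 12, $P_1'\cup P_2'$ is a partial solution with the same type and the same map $r$ as $P_1\cup P_2$. Its price is no larger.

Each of the numbers $\ell(y)$, $\lambda(y)$, $g(y)$ and $h(x)$ is a sum of non-negative terms that grow by a factor of at most $\rho$. So each of them grows by a factor of at most $\rho$. Every summand of $\gamma$ in (2) then grows by a factor of at most $\rho^2$. □

### 4.2 The Dynamic Program

We *trim* a list of partial solutions with a parameter $\delta>0$ as follows. For each coordinate, we group the values that occur in the list into classes. Zero forms a class of its own. The positive values are scanned in increasing order, and a new class starts whenever a value exceeds $1+\delta$ times the first value of the current class.

Among the partial solutions that agree in their type and in the classes of all coordinates, we keep one of least price. Every member of the original list is then $(1+\delta)$-covered by a member of the trimmed list.

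Stored labels are always exact. The partial solutions themselves are represented by pointers to their two parts.

> **Algorithm 1: Bounded treewidth**
>
> **input:** an instance of the priced version and $\varepsilon\in(0,1]$
>
> **output:** a tree solution
>
> 1. Compute the hierarchy of Lemma 9. Let $\tau$ be the maximum of 1 and its height, and set $\delta=\varepsilon/(4\tau)$.
> 2. For each leaf $H$, let $L_H$ be the list of its at most three partial solutions.
> 3. For each other piece $H$, from the bottom upwards, apply Lemma 12 to all pairs in $L_{H_1}\times L_{H_2}$. Collect the unions that are partial solutions, and trim this list to obtain $L_H$.
> 4. Among the members of $L_A$ with price at most $K$, return one with the smallest $\gamma$.

**Theorem 15.** *Algorithm 1 returns a solution of price at most $K$ and cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* We show by induction that every partial solution $P$ of a piece $H$ of height $j$ is $(1+\delta)^j$-covered by a member of $L_H$. This is clear for leaves.

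For any other piece, the two restrictions of $P$ are $(1+\delta)^{j-1}$-covered by members of the lists of the children. By Lemma 14, the union of these members is collected in step 3 and $(1+\delta)^{j-1}$-covers $P$. Trimming loses one more factor of $1+\delta$. This completes the induction.

Apply the claim to an optimal tree solution, which exists by Lemma 2. The list $L_A$ contains a tree solution of price at most $K$ and cost at most

$$
(1+\delta)^{2\tau}\,\mathrm{OPT}\le e^{\varepsilon/2}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}. \qquad\square
$$

It remains to bound the sizes of the lists.

**Theorem 16.** *Algorithm 1 runs in time $n\,(w\Lambda/\varepsilon)^{O(w)}$, where $\Lambda=\min\{n,\log_2(2nCD)\}$.*

*Proof.* Let $R$ be the largest number of classes of a single coordinate. The first values of consecutive positive classes differ by a factor of more than $1+\delta$. We bound $R$ in two ways.

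First, every positive coordinate lies in $[1,nCD]$. Hence $R\le2+\log_{1+\delta}(nCD)$.

Second, let $\Sigma$ be the set of all costs, all demands, and all products of a cost and a demand. Then $|\Sigma|=O(n^3)$. Every coordinate is a sum of at most $n^2$ members of $\Sigma$. If it is positive, it lies in $[z,n^2z]$, where $z$ is its largest summand. Hence $R\le1+|\Sigma|(1+\log_{1+\delta}n^2)$.

Since $1/\delta=O(\log n/\varepsilon)$ and $\Lambda\ge\max\{2,\log_2 n\}$, the two bounds together give $R\le(\Lambda/\varepsilon)^{O(1)}$.

With $\omega=8w+9$, there are at most $(\omega+1)^\omega$ types and at most $2\omega+1$ coordinates. So every trimmed list has at most

$$
(\omega+1)^\omega R^{2\omega+1}=(w\Lambda/\varepsilon)^{O(w)}
$$

members. Forming all pairs, computing their labels and sorting them takes time $(w\Lambda/\varepsilon)^{O(w)}$ per piece. There are $O(wn)$ pieces, and the time for Lemma 9 is within the same total bound.

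All stored coordinates and prices belong to actual partial solutions, so they have polynomial length. □

The budget is used only in step 4. One run therefore serves all budgets at once.

### 4.3 Consequences

By Theorem 5, a running time of the form $f(w,\varepsilon)n^{O(1)}$ is impossible in general under the ETH. It becomes possible, up to a factor $\log(2nCD)$, as soon as either the demands or the costs are polynomially bounded.

**Corollary 17.** *Let $Z=\min\{C,D\}$. A $(1+\varepsilon)$-approximate solution of the priced version can be found in time*

$$
n\log(2nCD)\cdot\big(w\log(2nZ)/\varepsilon\big)^{O(w)}.
$$

*If $Z\le n^{O(1)}$, this is at most $(w/\varepsilon)^{O(w)}n^{1+\sigma}\log(2nCD)$ for every fixed $\sigma>0$.*

*Proof.* Let $\eta=\varepsilon/5$. For every power of two $\theta$ with $1\le\theta\le2nCD$, put $q=\eta\theta/(n^2Z)$. If $Z=D$, replace every cost $x$ by $x'=\lceil\min\{x,4\theta\}/q\rceil$. Otherwise, replace every demand in this way. Run Algorithm 1 with accuracy $\eta$ on each new instance, and return the tree solution with the least original cost.

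The new numbers are $O(n^2Z/\varepsilon)$, so Theorem 16 gives the running time.

The cost $\gamma$ of a tree solution is a sum of at most $n^2$ products. Each product has one modified factor and one unmodified integer factor of size at most $Z$. So the new cost $\gamma'$ satisfies $q\gamma'\le\gamma+\eta\theta$. Moreover, $\gamma'=0$ if and only if $\gamma=0$, which settles the case $\mathrm{OPT}=0$.

Otherwise, consider the run with $\mathrm{OPT}\le\theta<2\,\mathrm{OPT}$. Its output satisfies

$$
q\gamma'\le(1+\eta)(1+2\eta)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}\le2\theta .
$$

A non-zero product whose modified factor had $x>4\theta$ would contribute at least $4\theta$ to $q\gamma'$. Hence $x\le qx'$ in every non-zero product, and $\gamma\le q\gamma'\le(1+\varepsilon)\mathrm{OPT}$.

The last claim follows from $(\ln n)^a\le(a/\sigma)^an^\sigma$ with $a=O(w)$. □

Together with Theorem 6, the scheme determines the approximability on every minor-closed class.

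**Corollary 18.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider BMCF(K) instances whose underlying graph lies in $\mathcal G$. If $\mathcal G$ has bounded treewidth, there is an FPTAS. Otherwise, no polynomial-time algorithm achieves any finite approximation ratio unless $\mathcal P=\mathcal{NP}$.*

*Proof.* The first part follows from Theorems 15 and 16. Graphs that exclude a fixed planar graph as a minor have bounded treewidth [Robertson and Seymour, 1986]. So in the second case, $\mathcal G$ contains all planar graphs. Any finite approximation ratio would decide whether $\mathrm{OPT}=0$, and Theorem 6(1) applies. □

## 5 Conclusion

For every fixed treewidth bound of at least three, the uncapacitated single-source BMCF(K) problem is weakly $\mathcal{NP}$-hard, and with non-negative costs it admits an FPTAS. Under the ETH, the exponents of $D$ in the exact algorithm and of $\Lambda$ and $1/\varepsilon$ in the scheme are optimal up to constant factors.

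Büsing et al. [2015] also asked which results carry over to capacitated networks. Pseudo-polynomial solvability on bounded treewidth does, by Theorem 10. Approximability does not unless $\mathcal P=\mathcal{NP}$, by Theorem 6.

One case remains open. Theorem 7 relies on the two-terminal orientation, and the construction of Theorem 3 has treewidth three. We do not know whether the problem with unit prices can be solved exactly in polynomial time on all digraphs of treewidth two.

## References

T. Badics and E. Boros. Minimization of half-products. *Mathematics of Operations Research*, 23(3):649–660, 1998.

M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications*, 22(3):187–205, 2012.

H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27(6):1725–1746, 1998.

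C. Büsing, S. Kirchner, A. Koster, and A. Thome. The budgeted minimum cost flow problem with unit upgrading cost. Preprint, Optimization Online, 2015. Journal version in *Networks*, 69(1), 2017. Theorem numbers refer to the preprint.

C. Chekuri and R. Jain. Length-constrained network design in planar digraphs. arXiv:2607.25811, 2026.

J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

I. Demgensky, H. Noltemeier, and H.-C. Wirth. On the flow cost lowering problem. *European Journal of Operational Research*, 137(2):265–271, 2002.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *Proceedings of FOCS*, 2021.

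M. Lampis. Parameterized approximation schemes using graph widths. In *Proceedings of ICALP*, 2014.

M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *Journal of Algorithms*, 28(1):142–171, 1998.

P. A. Maya Duque, S. Coene, P. Goos, K. Sörensen, and F. Spieksma. The accessibility arc upgrading problem. *European Journal of Operational Research*, 224(3):458–465, 2013.

N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.

O. Tsidulko. Facility location problem with soft uniform capacities on paths and trees. arXiv:2612.03327, 2026.

J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. In *Proceedings of STOC*, pages 1–12, 1979.

G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1):57–74, 2000.
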